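\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times,xspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bom}{{\bm\omega}}
\newcommand{\bla}{{\bm\lambda}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\tas}{\textsc{TaS}\xspace}
\newcommand{\stas}{\textsc{S-TaS}\xspace}

\title{A Short Proof of the Non-Asymptotic Bounds\\ for (Sticky) Track-and-Stop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
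A pure exploration algorithm samples from unknown distributions until it can answer a question about their means with error probability at most $\delta$. Track-and-Stop does so with an optimal number of samples as $\delta\to0$ when the correct answer is unique, and Sticky Track-and-Stop does so in general. Poiani, Bernasconi and Celli recently bounded the expected stopping times of both algorithms at every $\delta$. We give a short, self-contained proof of their two theorems. A single random variable, the height by which the centered reward sums exceed a straight line, controls the estimation errors at all times. This gives a pathwise inequality for the stopping time, of which we take the expectation. The resulting bounds are also sharper: the error term has no logarithm of time, and the additive term of order $K^4$, for $K$ arms, becomes $1$.
\end{abstract}

\section{Introduction}

A pure exploration problem consists of $K$ distributions, or arms, whose vector of means $\bmu$ lies in a known set $\Mcal$, and of a map that assigns to each model a set $i^\star(\bmu)$ of correct answers. The learner draws from one arm per round, stops at a time $\tau_\delta$ of its choice, and must then be correct with probability at least $1-\delta$. Its cost is $\E_\bmu[\tau_\delta]$.

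As $\delta\to0$, the smallest possible cost is asymptotic to $T^\star(\bmu)\log(1/\delta)$, where $T^\star(\bmu)^{-1}$ is the value of a max-min game. Track-and-Stop \citep[\tas,][]{gk16} reaches this cost in single-answer problems by solving the game at the empirical means and following the solution. Sticky Track-and-Stop \citep[\stas,][]{dk19} reaches it in multiple-answer problems by first committing to one answer.

\citet{pbc} obtained the first bounds for these algorithms at a fixed $\delta$. Their proof works on a sequence of concentration events, one for each window $[\sqrt t,t]$. On each event, it compares the stopping statistic of \tas with $t/T^\star(\bmu)$ through four error terms, which are estimated separately using concentration and tracking results of \citet{gk16}, \citet{dkm19} and \citet{dsk20}. A second chain, with five error terms, handles \stas. This suggests a question:
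\begin{quote}\centering\itshape
How little is needed to bound the stopping times of \tas and \stas?
\end{quote}
We show that one pathwise inequality is enough. It holds at all times before stopping, so we can evaluate it at $\tau_\delta-1$ and average. No sequence of good events is needed, and neither are the refined tracking estimates. The second chain disappears as well: for \stas, it only remains to count the rounds in which the selected answer is not the intended one. The only probabilistic results that we quote are the inequalities of Ville and Chernoff. Theorems~\ref{thm:tas} and~\ref{thm:stas} give our bounds, and Corollaries~\ref{cor:tas} and~\ref{cor:stas} recover the two theorems of \citet{pbc} with their constants.

\subsection{Related Work}

\paragraph{Single-Answer Problems and \tas}
The asymptotic proof of \citet{gk16} rests on the continuity of the optimal weights. \citet{dkm19} obtained finite-confidence bounds for optimistic algorithms by comparing values of the game, and \citet{pbc} showed that this can be done for \tas itself. Theirs is the closest work, and the only earlier proof of these bounds that we know. From it we take the round-by-round comparison of values, and the observation that wrong answers are harmless because their value at $\bmu$ is zero. Our tracking lemma adapts Lemma~7 of \citet{gk16}. For a top-two rule in Bernoulli best-arm identification, \citet{nd26} obtain a smaller remainder than ours, relative to the characteristic time with a fixed share for the best arm.

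\paragraph{Multiple-Answer Problems and \stas}
That \stas eventually keeps one answer is the central idea of \citet{dk19}. The radius $\epsilon_\bmu$ in Theorem~\ref{thm:stas} is due to \citet{pbc}, whose proof does not wait for the answer to settle. We do wait, and we show that the delay fits within their error term.

\paragraph{Boundary Crossing}
Both of our probabilistic devices are classical. Bounds on the probability that a random walk crosses a line follow from the inequality of \citet{ville}; see \citet{howard}. Bounding an expected sample size by applying Jensen's inequality to a concave boundary is familiar from tests of power one \citep{robbins}; see also \citet{chen}. Our contribution is to use them in place of the good events in the analysis of \tas and \stas.

\section{Background}

There are $K\ge2$ arms from a canonical exponential family whose means range over an open interval $\Theta$. We write $\nu_p$ for the natural parameter of the member with mean $p$, and $d(p,q)$ for the KL divergence, extended by continuity when $p$ is an endpoint of $\Theta$. The answer set $\Ical$ is finite and totally ordered, and $\neg i=\{\bla\in\Mcal: i\notin i^\star(\bla)\}$. We fix $\bmu\in\Mcal\subseteq\Theta^K$ and drop it from $\E_\bmu$ and $\Prob_\bmu$.

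The $n$-th pull of arm $k$ returns the $n$-th term of an i.i.d.\ sequence $X_{k,1},X_{k,2},\dots$ with mean $\mu_k$. After $t$ rounds, $\bm N(t)$ is the vector of pull counts and $\hat\bmu(t)$ is the vector of empirical means. For the analysis, we let the sampling rule run on after $\tau_\delta$.

\paragraph{The Characteristic Time}
Let $\Delta_K$ be the probability simplex. For $\bom\in[0,\infty)^K$, define
\[
F_i(\bom,\bm x)=\inf_{\bla\in\neg i}\sum_{k}\omega_k\,d(x_k,\lambda_k),\qquad
V_i(\bm x)=\max_{\bom\in\Delta_K}F_i(\bom,\bm x),\qquad
i_F(\bm x)=\argmax_{i\in\Ical}V_i(\bm x).
\]
Let $\imath$ be the first element of $i_F(\bmu)$, and let $V=V_\imath(\bmu)=T^\star(\bmu)^{-1}$. We assume $0<V<\infty$, since otherwise the bounds are vacuous or the algorithms stop at their first opportunity. A wrong answer $i$ has $\bmu\in\neg i$, so
\begin{equation}\label{eq:wrong}
F_i(\cdot,\bmu)=0\qquad\text{for all } i\notin i^\star(\bmu).
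\end{equation}

\paragraph{Track-and-Stop}
\tas pulls each arm once, which we record as uniform weights $\bom(0),\dots,\bom(K-1)$. For $s\ge K$, it takes a maximizer $\bom(s)\in\Delta_K$ of $\max_iF_i(\cdot,\tilde\bmu(s))$, where $\tilde\bmu(s)$ is the projected empirical mean defined in Section~\ref{sec:tas}. The \emph{C-Tracking} rule turns weights into pulls. Put $\epsilon_s=1/(2\sqrt{s+K^2})$, and let $\tilde\bom(s)$ be any $\ell_\infty$-nearest point to $\bom(s)$ in $\Delta_K\cap[\epsilon_s,1]^K$. The arm pulled in round $t+1$ maximizes $\sum_{s=0}^t\tilde\omega_k(s)-N_k(t)$. The stopping time is
\[
\tau_\delta=\inf\Big\{t\ge K:\ \max_{i\in\Ical}F_i(\bm N(t),\hat\bmu(t))\ge\beta_{t,\delta}\Big\}.
\]
The error probability is controlled by the choice of $\beta_{t,\delta}$ and plays no part below. We allow any threshold for which $t\mapsto\beta_{t,\delta}$ is \emph{nonnegative and concave on $[1,\infty)$}. This includes the one used by \citet{pbc},
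\begin{equation}\label{eq:beta}
\beta_{t,\delta}=\log(1/\delta)+K\log\big(4\log(1/\delta)+1\big)+6K\log(\log t+3).
\end{equation}

\paragraph{Sticky Track-and-Stop}
\stas differs only in its weights. It forms the region
\[
C_s=\Big\{\bla\in\Mcal:\ \sum_kN_k(s)\,d(\hat\mu_k(s),\lambda_k)\le8K\log s\Big\}
\]
and lets $i_s$ be the first element of $\bigcup_{\bla\in C_s}i_F(\bla)$, or any answer if $C_s$ is empty. It then takes a maximizer $\bom(s)\in\Delta_K$ of $F_{i_s}(\cdot,\tilde\bmu(s))$.

\section{A Short Analysis For Track-and-Stop}\label{sec:tas}

We work under the two assumptions of \citet{pbc}.

\begin{assumption}[Sub-Gaussian Arms]\label{ass:sg}
Every member $X$ of the family satisfies $\E e^{\theta(X-\E X)}\le e^{\sigma^2\theta^2/2}$ for all $\theta\in\mathbb R$. Equivalently, by Legendre duality, $d(p,q)\ge(p-q)^2/(2\sigma^2)$ for all $p,q$.
\end{assumption}

\begin{assumption}[Bounded Parameters]\label{ass:box}
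$\Mcal\subseteq J^K$ for some interval $J=[\mu_{\min},\mu_{\max}]\subset\Theta$.
\end{assumption}

Let $L$ and $D$ be such that $d(p,q)\le L$ and $|\nu_p-\nu_q|\le D$ for all $p,q\in J$. In particular, $V\le L$. As in \citet{pbc}, $\tilde\bmu(s)$ is the orthogonal projection of $\hat\bmu(s)$ onto $J^K$.

\begin{theorem}[Bound for \tas]\label{thm:tas}
Under Assumptions~\ref{ass:sg} and~\ref{ass:box}, if $i^\star(\bmu)$ is a singleton, then \tas satisfies
\[
\E[\tau_\delta]\le1+\inf\big\{t\ge1:\ \beta_{t,\delta}\le tV-h(t)\big\},
\quad\text{where}\quad
h(t)=8\sigma D\sqrt{\log(9K)}\;t^{3/4}+6KL\sqrt t.
\]
\end{theorem}

For a fixed instance and the threshold \eqref{eq:beta}, the bound is $T^\star(\bmu)\log(1/\delta)+O(\log^{3/4}(1/\delta))$. The error terms of \citet{pbc} are built from
\[
u(t)=\sigma D\sqrt{K\log t}\;t^{3/4}\qquad\text{and}\qquad v(t)=\sigma DLK^2\log(K)\sqrt t\,\log t,
\]
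and a comparison of constants (Appendix~\ref{app:compare}) gives their result.

\begin{corollary}[Theorem 1 of \citealp{pbc}]\label{cor:tas}
In the setting of Theorem~\ref{thm:tas}, let $T_0(\delta)$ be the least integer $t\ge2$ with $\beta_{t,\delta}\le tV-64v(t)-16u(t)$. Then $\E[\tau_\delta]\le1+T_0(\delta)$.
\end{corollary}

The original statement has $2eK+10K^4$ in place of $1$, and its proof takes $D,L,\sigma,T^\star(\bmu)\ge1$. We do not need this normalization. Under it, $t=1$ never satisfies the inequality for the threshold \eqref{eq:beta}, so our $T_0(\delta)$ is theirs. Without it, $t=1$ has to be excluded, as Appendix~\ref{app:compare} shows.

\paragraph{Ingredients}
Exponential families satisfy $d(x,\lambda)=d(x,y)+d(y,\lambda)+(\nu_y-\nu_\lambda)(x-y)$. Hence $d(x,\lambda)\ge d(y,\lambda)-D|x-y|$ for $y,\lambda\in J$ and every $x$, and so
\begin{equation}\label{eq:lip}
F_i(\bom,\bm x)\ge F_i(\bom,\bm y)-D\|\bom\|_1\|\bm x-\bm y\|_\infty\qquad\text{whenever }\bm y\in J^K.
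\end{equation}
In particular, $V_i$ and $F_i(\bom,\cdot)$, for $\bom\in\Delta_K$, are $D$-Lipschitz on $J^K$. We pair this with an obvious fact about two functions $f,\tilde f$ on the same set:
\begin{equation}\label{eq:plug}
\text{if }\sup|f-\tilde f|\le\eta\text{ and $z$ maximizes $\tilde f$, then }f(z)\ge\sup f-2\eta.
\end{equation}
We also use two elementary lemmas, both proved in Appendix~\ref{app:tools}.

\begin{lemma}[C-Tracking]\label{lem:track}
For any weights, any arm $k$ and any $t\ge K$, we have $\sqrt t-2K\le N_k(t)\le\sum_{s<t}\omega_k(s)+2\sqrt t$.
\end{lemma}

\begin{lemma}[Linear Envelope]\label{lem:line}
Let $a>0$, $S_{k,n}=\sum_{j=1}^n(X_{k,j}-\mu_k)$ and $R=\max_k\sup_{n\ge0}(|S_{k,n}|-an)\ge0$. Then $\E[R^2]^{1/2}\le\sigma^2\log(9K)/(2a)$.
\end{lemma}

\paragraph{The Main Step}
Put $e_s=\|\hat\bmu(s)-\bmu\|_\infty$, and note that $\|\tilde\bmu(s)-\bmu\|_\infty\le e_s$. Call a round $s\ge16K^2$ \emph{deficient} if
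\[
F_\imath(\bom(s),\bmu)<V-2De_s,
\]
and let $B$ be the number of deficient rounds. The next result serves both algorithms.

\begin{proposition}\label{prop:main}
Under Assumptions~\ref{ass:sg} and~\ref{ass:box}, apply C-Tracking to any weights with $\E[B]\le b<\infty$. If $T\ge1$ satisfies $\beta_{T,\delta}\le(T-b)V-h(T)$, then $\E[\tau_\delta]\le T+1$.
\end{proposition}

\begin{proof}
Fix $a>0$ and let $R$ be as in Lemma~\ref{lem:line}. We first show that
\begin{equation}\label{eq:path}
(t-B)V\le\beta_{t,\delta}+3Dat+(10DR+6KL)\sqrt t\qquad\text{for all integers }1\le t<\tau_\delta.
\end{equation}
For $t<16K^2$ this holds because $tV\le4KL\sqrt t$, so let $t\ge16K^2$. The vectors $\bm N(t)$ and $\bm W=\sum_{s<t}\bom(s)$ both have total mass $t$. For $\bm c\in[0,L]^K$, Lemma~\ref{lem:track} therefore gives
\[
\sum_k\big(W_k-N_k(t)\big)c_k=\sum_k\big(N_k(t)-W_k\big)(L-c_k)\le2KL\sqrt t.
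\]
We use in turn the stopping rule with \eqref{eq:lip}, the last display with $c_k=d(\mu_k,\lambda_k)$ for each $\bla\in\neg\imath$, and the definition of $B$ with $F_\imath\ge0$:
\begin{align*}
\beta_{t,\delta}+Dte_t&\ge F_\imath(\bm N(t),\bmu)\\
&\ge\sum_{s<t}F_\imath(\bom(s),\bmu)-2KL\sqrt t\\
&\ge(t-16K^2-B)V-2D\sum_{16K^2\le s<t}e_s-2KL\sqrt t.
\end{align*}
For $s\ge16K^2$, Lemma~\ref{lem:track} gives $N_k(s)\ge\sqrt s/2$, so $e_s\le a+2R/\sqrt s$. Thus $te_t+2\sum_{16K^2\le s<t}e_s\le3at+10R\sqrt t$. Since $16K^2V\le4KL\sqrt t$, this proves \eqref{eq:path}.

Now fix an integer $n\ge1$, and let $\rho=\min\{\tau_\delta-1,n\}\ge1$ and $m=\E[\rho]$. Evaluate \eqref{eq:path} at $t=\rho$ and take expectations. By the Jensen and Cauchy--Schwarz inequalities and Lemma~\ref{lem:line},
\[
(m-b)V\le\beta_{m,\delta}+3Dam+\Big(\frac{5D\sigma^2\log(9K)}{a}+6KL\Big)\sqrt m.
\]
As $m$ does not depend on $a$, we may choose $a=\sigma\sqrt{\log(9K)}\,m^{-1/4}$. The right-hand side becomes $\beta_{m,\delta}+h(m)$.

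The concave function $\phi(t)=\beta_{t,\delta}+h(t)-(t-b)V$ is thus nonnegative at $m$. It is positive at $1$, because $h(1)>L\ge V$, and hence positive on $[1,m)$. Since $\phi(T)\le0$, we get $m\le T$. Letting $n\to\infty$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tas}]
For $s\ge K$, the weights $\bom(s)$ maximize $\max_iF_i(\cdot,\tilde\bmu(s))$. On $\Delta_K$, this function is within $De_s$ of $\max_iF_i(\cdot,\bmu)$, which equals $F_\imath(\cdot,\bmu)$ by \eqref{eq:wrong}. By \eqref{eq:plug}, no round is deficient. Apply Proposition~\ref{prop:main} with $b=0$.
\end{proof}

\paragraph{The proof idea}
To be useful at time $t$, a line $an+R$ needs a slope of order $t^{-1/4}$. This looks like an obstacle, since the time of interest is random. However, the slope enters only the analysis, so it can be chosen after averaging and tuned to the \emph{expected} stopping time. One line then replaces the whole sequence of concentration events. There is no union bound over time, which is why $h$ contains no $\log t$.

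\section{A Short Analysis For Sticky Track-and-Stop}\label{sec:stas}

We now allow several correct answers. Put $r_s=\sigma\sqrt{128K\log s}\;s^{-1/4}$. This quantity will bound the diameter of $C_s$.

\begin{theorem}[Bound for \stas]\label{thm:stas}
Under Assumptions~\ref{ass:sg} and~\ref{ass:box}, let $\epsilon_\bmu>0$ be such that $i_F(\bmu')\subseteq i_F(\bmu)\cup(\Ical\setminus i^\star(\bmu))$ whenever $\bmu'\in\Mcal$ and $\|\bmu'-\bmu\|_\infty\le\epsilon_\bmu$. Define
\[
b_\bmu=1+\#\big\{s\in\mathbb N,\ s\ge16K^2:\ r_s>\epsilon_\bmu\ \text{ or }\ 2Dr_s\ge V\big\}.
\]
Then \stas satisfies $\E[\tau_\delta]\le1+\inf\{t\ge1:\ \beta_{t,\delta}\le(t-b_\bmu)V-h(t)\}$.
\end{theorem}

The function $h$ is the same as for \tas. The only new cost is $b_\bmu$, which is finite and independent of $\delta$. A valid $\epsilon_\bmu$ always exists: since each $V_i$ is $D$-Lipschitz, it suffices that $2D\epsilon_\bmu<V-V_i(\bmu)$ for all $i\in i^\star(\bmu)\setminus i_F(\bmu)$. Appendix~\ref{app:compare} deduces the following.

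\begin{corollary}[Theorem 2 of \citealp{pbc}]\label{cor:stas}
In the setting of Theorem~\ref{thm:stas}, let
\[
T_\bmu=\max\Bigg\{10K^4,\ \inf\Bigg\{n\in\mathbb N:\ \sqrt{\frac{64K\sigma^2\log n}{\sqrt{\sqrt n+K^2}-2K}}\le\epsilon_\bmu\Bigg\}\Bigg\},
\]
where $n$ ranges over the integers that make the denominator positive. Let $T_0(\delta)$ be the least positive integer $t$ with $\beta_{t,\delta}\le(t-T_\bmu)V-80v(t)-32u(t)$. Then $\E[\tau_\delta]\le1+T_0(\delta)$.
\end{corollary}

Here too, the original statement has $2eK+10K^4$ in place of $1$.

\begin{proof}[Proof of Theorem~\ref{thm:stas}]
By Proposition~\ref{prop:main}, it suffices to show $\E[B]\le b_\bmu$. Consider a round $s\ge16K^2$ with $r_s\le\epsilon_\bmu$, $2Dr_s<V$ and $\bmu\in C_s$. We claim that it is not deficient.

By Assumption~\ref{ass:sg} and $N_k(s)\ge\sqrt s/2$, every point of $C_s$ is within $\ell_\infty$ distance $r_s/2$ of $\hat\bmu(s)$. Hence $i_s\in i_F(\bmu')$ for some $\bmu'\in\Mcal$ with $\|\bmu'-\bmu\|_\infty\le r_s$. Applying \eqref{eq:plug} to $i\mapsto V_i(\bmu)$ and $i\mapsto V_i(\bmu')$ gives $V_{i_s}(\bmu)\ge V-2Dr_s>0$. So $i_s\in i^\star(\bmu)$ by \eqref{eq:wrong}, and then $i_s\in i_F(\bmu)$ by the choice of $\epsilon_\bmu$. Since $\bmu\in C_s$, the first element $\imath$ of $i_F(\bmu)$ is among the candidates for $i_s$, and therefore $i_s=\imath$. Thus $\bom(s)$ maximizes $F_\imath(\cdot,\tilde\bmu(s))$, which is within $De_s$ of $F_\imath(\cdot,\bmu)$, and \eqref{eq:plug} proves the claim.

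It remains to count the rounds with $\bmu\notin C_s$. Let $\bar X_{k,n}$ be the mean of the first $n$ rewards of arm $k$. Chernoff's bound states that $\Prob(n\,d(\bar X_{k,n},\mu_k)>x)\le2e^{-x}$ for $x>0$. If $\bmu\notin C_s$, then $n\,d(\bar X_{k,n},\mu_k)>8\log s$ for some $k$ and some $n\le s$. Hence
\[
\E[B]\le b_\bmu-1+\sum_{s\ge16K^2}2Ks^{-7}\le b_\bmu.\qedhere
\]
\end{proof}

\paragraph{Without the projection}
Suppose that either algorithm uses $\hat\bmu(s)$ in place of $\tilde\bmu(s)$, and that $\bmu$ is at $\ell_\infty$ distance $\eta>0$ from the boundary of $J^K$. As \citet{pbc} observe, the projection is then eventually inactive. Indeed, the two estimates agree when $s\ge16K^2$, $\bmu\in C_s$ and $r_s\le2\eta$. So Proposition~\ref{prop:main} applies with $b$ increased by $1+\#\{s\ge16K^2:r_s>2\eta\}$.

\section{Conclusion}

The finite-confidence guarantees of \tas and \stas both follow from averaging the single inequality \eqref{eq:path}. Since Proposition~\ref{prop:main} does not ask how the weights were produced, it applies to any C-Tracking algorithm with few deficient rounds. The exponent $3/4$ comes from bounding every estimation error through the $\sqrt t$ pulls that forced exploration guarantees. We do not know whether it can be lowered in this generality.

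\begin{thebibliography}{10}

\bibitem[Chen(2015)]{chen}
Xinjia Chen.
\newblock A geometric approach for bounding average stopping time.
\newblock arXiv:1507.03245, 2015.

\bibitem[Degenne and Koolen(2019)]{dk19}
R\'emy Degenne and Wouter~M. Koolen.
\newblock Pure exploration with multiple correct answers.
\newblock \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem[Degenne et~al.(2019)]{dkm19}
R\'emy Degenne, Wouter~M. Koolen, and Pierre M\'enard.
\newblock Non-asymptotic pure exploration by solving games.
\newblock \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem[Degenne et~al.(2020)]{dsk20}
R\'emy Degenne, Han Shao, and Wouter~M. Koolen.
\newblock Structure adaptive algorithms for stochastic bandits.
\newblock In \emph{International Conference on Machine Learning}, pp.\ 2443--2452, 2020.

\bibitem[Garivier and Kaufmann(2016)]{gk16}
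Aur\'elien Garivier and Emilie Kaufmann.
\newblock Optimal best arm identification with fixed confidence.
\newblock In \emph{Conference on Learning Theory}, pp.\ 998--1027, 2016.

\bibitem[Howard et~al.(2020)]{howard}
Steven~R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon.
\newblock Time-uniform Chernoff bounds via nonnegative supermartingales.
\newblock \emph{Probability Surveys}, 17:257--317, 2020.

\bibitem[Nguyen and Dam(2026)]{nd26}
Nam Nguyen and Tuan~Quang Dam.
\newblock Sharp non-asymptotic analysis of the penalized challenger in $\beta$-EB-TCI for Bernoulli bandits.
\newblock arXiv:2610.01951, 2026.

\bibitem[Poiani et~al.(2025)]{pbc}
Riccardo Poiani, Martino Bernasconi, and Andrea Celli.
\newblock Non-asymptotic analysis of (Sticky) Track-and-Stop.
\newblock arXiv:2505.22475, 2025. Also in \emph{International Conference on Learning Representations}, 2026.

\bibitem[Robbins(1970)]{robbins}
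Herbert Robbins.
\newblock Statistical methods related to the law of the iterated logarithm.
\newblock \emph{The Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.

\bibitem[Ville(1939)]{ville}
Jean Ville.
\newblock \emph{\'Etude critique de la notion de collectif}.
\newblock Gauthier-Villars, 1939.

\end{thebibliography}

\appendix

\section{Comparison of Constants}\label{app:compare}

Both definitions of $T_0(\delta)$ are nondecreasing in $L$, so we may take $L=\max_{p,q\in J}d(p,q)$. For $p,q\in J$ we have $d(p,q)\le D|p-q|\le\sigma D\sqrt{2d(p,q)}$, whence $L\le2\sigma^2D^2$. We claim that
\begin{equation}\label{eq:compare}
t\ge2\ \text{ and }\ tV\ge16u(t)\quad\Longrightarrow\quad h(t)\le64v(t)+\frac{13\,u(t)}{\sqrt{\log t}}.
\end{equation}
Since $K\ge2$, the first term of $h(t)$ is at most $10\sigma D\sqrt K\,t^{3/4}$. If $\sigma D\ge1/4$, the second term $6KL\sqrt t$ is at most $64v(t)$. Otherwise $V\le L\le\sigma D/2$, so $tV\ge16u(t)$ forces $t^{1/4}\ge\sqrt K$, and the second term is at most $3\sigma D\sqrt K\,t^{3/4}$. This proves \eqref{eq:compare}.

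\begin{proof}[Proof of Corollary~\ref{cor:tas}]
As $\beta_{t,\delta}\ge0$, \eqref{eq:compare} applies at $t=T_0(\delta)$. It gives $h(t)\le64v(t)+16u(t)$, because $13/\sqrt{\log2}<16$. So $t$ belongs to the set in Theorem~\ref{thm:tas}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stas}]
Let $t=T_0(\delta)$. Then $t\ge T_\bmu\ge160$ and $tV\ge32u(t)$, so \eqref{eq:compare} gives $h(t)\le64v(t)+6u(t)$. We count the two kinds of rounds in $b_\bmu$, using that $r_s$ decreases for $s\ge8$.

Let $n$ attain the infimum in $T_\bmu$. Then $n>9K^4$, so $\sqrt{\sqrt n+K^2}-2K\le n^{1/4}\le\sqrt n/2$, and hence $r_n\le\epsilon_\bmu$. Thus at most $T_\bmu-1$ rounds have $r_s>\epsilon_\bmu$.

Next, $2Dsr_s\le23u(s)$ for all $s$, and in particular $2Dr_t<V$. A round with $2Dr_s\ge V$ therefore has $s<t$ and $sV\le23u(s)\le23u(t)$. There are at most $23u(t)/V$ such rounds.

Altogether, $b_\bmu V+h(t)\le T_\bmu V+64v(t)+29u(t)$. So $t$ belongs to the set in Theorem~\ref{thm:stas}.
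\end{proof}

\paragraph{The value $t=1$}
Since $u(1)=v(1)=0$, admitting $t=1$ in Corollary~\ref{cor:tas} would give $T_0(\delta)=1$ whenever $V\ge\beta_{1,\delta}$. No additive term depending only on $K$ could then make the bound true. To see this, take the threshold \eqref{eq:beta} and two Bernoulli models with different answers, $\Mcal=\{(p,p),(q,q)\}$, where $0<q<p\le1/2$ and $\bmu=(p,p)$. For small $q$, we have $V=d(p,q)\ge\beta_{1,\delta}$. With probability at least $1/2$, the first $\lfloor1/(2p)\rfloor$ rewards are all zero. During those rounds the stopping statistic is $t\,d(0,p)\le1<\beta_{t,\delta}$. Hence $\E[\tau_\delta]\ge1/(4p)$, which is unbounded as $p\to0$.

\section{Auxiliary Tools}\label{app:tools}

\subsection{Tracking}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
First, $\tilde\omega_k(s)\le\omega_k(s)+\epsilon_s$ for every $k$. Otherwise, take a little mass from each coordinate that violates this, and share it among all coordinates with $\tilde\omega_j(s)<\omega_j(s)$, of which there is at least one. The point stays in $\Delta_K\cap[\epsilon_s,1]^K$. Every changed coordinate moves closer to that of $\bom(s)$, and the others differ from it by at most $\epsilon_s<\|\tilde\bom(s)-\bom(s)\|_\infty$. This contradicts the choice of $\tilde\bom(s)$.

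Let $P_k(t)=\sum_{s<t}\tilde\omega_k(s)$. Comparison with an integral gives $\sqrt t-K\le\sum_{s<t}\epsilon_s\le\sqrt t$, so
\[
\sqrt t-K\le P_k(t)\le\sum_{s<t}\omega_k(s)+\sqrt t.
\]
The numbers $P_k(t+1)-N_k(t)$ sum to $1$, so the arm pulled in round $t+1$ has $N_k(t)<P_k(t+1)$. By induction from $N_k(K)=P_k(K)=1$, we get $N_k(t)\le P_k(t)+1$ for all $k$ and $t\ge K$. Since $\sum_kN_k(t)=\sum_kP_k(t)$, we also get $N_k(t)\ge P_k(t)-K$. Both claims follow.
\end{proof}

\subsection{Concentration}

Ville's inequality states that a nonnegative supermartingale $(M_n)$ with $M_0=1$ satisfies $\Prob(\sup_nM_n>y)\le1/y$ for all $y>0$ \citep{ville,howard}.

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Let $\theta=2a/\sigma^2$, so that $\sigma^2\theta^2/2=\theta a$. By Assumption~\ref{ass:sg}, each of the $2K$ processes $\exp(\theta(\pm S_{k,n}-an))$ is a supermartingale started at $1$. Hence $\Prob(\theta R>\log(2K)+y)\le e^{-y}$ for $y\ge0$. It follows that $\E[(\theta R-\log(2K))_+^2]\le2$, and so $\theta\,\E[R^2]^{1/2}\le\log(2K)+\sqrt2\le\log(9K)$.
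\end{proof}

\end{document}
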